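\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathcal C}
\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathcal F}
\newcommand{\PT}{\mathcal P_T}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}
\title{Necessary and sufficient conditions for cluster consensus in discrete-time networks with fixed leading groups and time-varying inter-cluster influence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies cluster consensus of time-varying averaging networks in which the agents of cluster $p$ receive the input $\alpha_pu(t)$. Cluster consensus comprises boundedness, intra-cluster synchronization and inter-cluster separation. Han, Lu and Chen obtained it for a static inter-cluster influence matrix and a periodic signal, both generic. We assume only that the network has fixed leading groups: unions of clusters that receive no outside links, mix uniformly in time, and uniformly influence the remaining agents. Their hypotheses imply this. We prove that every non-vanishing signal with bounded partial sums yields cluster consensus, for almost all amplitudes and initial states, if and only if the inter-cluster influence is asymptotically common and the weights of the clusters in the group consensus values have bounded variation. Separation requires no further condition, and we bound the gap from below. When these conditions hold, with $K$ clusters and $m$ leading groups, almost every zero-sum input of period $T\ge2$ separates the clusters from every initial state if $T\ge\min\{m+1,K-1\}$, and separates all pairs at common times if $T\ge K$. None of the three bounds $m+1$, $K-1$ and $K$ can be lowered.
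\end{abstract}
\begin{IEEEkeywords}
Cluster Consensus, Multi-agent System, Switching Topology, Stochastic Matrix, Inter-cluster Separation
\end{IEEEkeywords}

\section{Introduction}

Repeated averaging is the basic mechanism by which a network of agents reaches agreement. Its convergence under switching topologies is governed by products of stochastic matrices \cite{Hajnal,Seneta,Moreau,Cao}. Many tasks call for a different outcome, in which prescribed groups agree internally and stay apart from one another. Averaging works against such differences, so they have to be sustained, for instance by external inputs.

Let the agents $\V=\{1,\dots,n\}$ be partitioned into nonempty clusters $\C_1,\dots,\C_K$, $K\ge2$. Following Han, Lu and Chen \cite{HLC13}, we consider
\begin{equation}\label{model}
x_i(t+1)=\sum_{j=1}^nA_{ij}(t)x_j(t)+\alpha_pu(t),\qquad i\in\C_p,\quad t\ge0,
\end{equation}
where each $A(t)$ is row stochastic, $u$ is a scalar signal and $\alpha\in\R^K$ is the vector of amplitudes. A solution reaches \emph{cluster consensus} if it has three properties:
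\begin{enumerate}
\item it is bounded;
\item it \emph{intra-cluster synchronizes}: $x_i(t)-x_j(t)\to0$ for $i,j$ in the same cluster;
\item it \emph{inter-cluster separates}: $\limsup_t|x_i(t)-x_j(t)|>0$ for $i,j$ in different clusters.
\end{enumerate}

{\bf Related Works.}
The main cluster consensus theorem of \cite{HLC13}, Theorem 4 there, assumes self-links, a lower bound on nonzero weights, a fixed pattern of links between clusters, and cluster spanning trees over bounded time windows. It also assumes \emph{static inter-cluster common influence}: the total weight that an agent of $\C_p$ gives to $\C_q$ is a constant $b_{pq}$, independent of the agent and of time. Separation is proved for periodic signals by diagonalizing $[b_{pq}]$, and holds for almost every choice of this matrix, the signal, the amplitudes and the initial state.

The continuous-time sequel \cite{HLC15} allows time-varying common influence and nonuniform connectivity, and asks that all pairs separate at common times. For time-varying influence it assumes that the forced response separates or satisfies a full-rank condition. This assumption is verified there, for non-vanishing signals, when the influence matrix is static up to a scalar factor. Shang \cite{Shang} gave a combinatorial necessary and sufficient condition for convergence to cluster-wise constant states under arbitrary switching. That result concerns input-free systems with exact common influence and does not address separation. To our knowledge, boundedness and separation in (\ref{model}) have not been characterized for time-varying inter-cluster influence.

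{\bf Our Contributions.}
We work under one connectivity assumption, the existence of fixed leading groups (Definition \ref{defH}). It follows from the graph hypotheses of \cite{HLC13}, and it requires no self-links, no lower bound on individual weights and no common influence. Under it we prove the following.

(1). If the influence is asymptotically common, then for each individual non-vanishing signal, generic cluster consensus is equivalent to the boundedness of one weighted sum (Theorem \ref{single}). No genericity of the matrices or of the signal is needed.

(2). Generic cluster consensus holds for all non-vanishing signals with bounded partial sums if and only if the influence is asymptotically common and the cluster weights have bounded variation (Theorem \ref{main}). Under the remaining hypotheses of \cite{HLC13}, the exact replacement for ``static'' is bounded variation of the Perron vectors of the leading blocks (Corollary \ref{perron}).

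(3). If the influence is asymptotically common and the responses to zero-sum signals of a given period are bounded, we give optimal bounds on the period that make one generic input work for \emph{all} initial states (Theorem \ref{allx}).

The main step replaces the spectral argument of \cite{HLC13}. If two clusters stay together while receiving opposite inputs, averaging their update rules eliminates the input. The resulting system still contracts, which forces the signal to vanish.

Section II collects notation and basic lemmas. Section III proves the criteria, and Section IV treats arbitrary initial states. Section V gives examples that show the role of the assumptions and the optimality of the bounds. Section VI concludes.

\section{Preliminaries}

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $E$ for the identity, $\one$ for the all-ones vector, $\one_S$ for the indicator vector of $S$, and $e_p$ for the unit vectors of $\R^K$. With $P=[\one_{\C_1},\dots,\one_{\C_K}]$, system (\ref{model}) reads
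\[
x(t+1)=A(t)x(t)+P\alpha u(t).
\]
There is a link from $j$ to $i$ at time $t$ if $A_{ij}(t)>0$. Put $\Phi(s,s)=E$ and
\[
\Phi(t,s)=A(t-1)\cdots A(s),\qquad U(t)=\sum_{s=0}^{t-1}u(s),\qquad \bar u=\limsup_{t\to\infty}|u(t)|.
\]
The cluster Hajnal diameter \cite{HLC13} of a vector is $\Delta_\C(x)=\max_p\max_{i,j\in\C_p}|x_i-x_j|$.

\begin{definition}
A signal $u$ is \emph{admissible} if $U$ is bounded and $\bar u>0$. System (\ref{model}) reaches cluster consensus \emph{generically under $u$} if its solution does so for Lebesgue almost every $(x(0),\alpha)\in\R^n\times\R^K$.
\end{definition}

Let $\PT$ be the $(T-1)$-dimensional space of $T$-periodic signals with zero sum over a period. Its nonzero elements are admissible.

Fix a representative $i_p\in\C_p$ of each cluster. Define a stochastic matrix $B(t)=[b_{pq}(t)]$ and a defect $\varepsilon(t)$ by
\[
b_{pq}(t)=\sum_{j\in\C_q}A_{i_pj}(t),\qquad \varepsilon(t)=\max_q\Delta_\C\big(A(t)\one_{\C_q}\big).
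\]
Then
\begin{equation}\label{defect}
\|A(t)P-PB(t)\|\le K\varepsilon(t).
\end{equation}

\begin{definition}
The inter-cluster influence is \emph{common} if $\varepsilon(t)=0$ for all $t$, and \emph{asymptotically common} if $\varepsilon(t)\to0$.
\end{definition}

\begin{definition}[Assumption $\mathcal H$]\label{defH}
Let $\V_1,\dots,\V_m$, $m\ge1$, be disjoint nonempty unions of clusters, and let $\F$ be the possibly empty set of remaining agents. The $\V_k$ are \emph{fixed leading groups} if there are an integer $L\ge1$ and $\eta\in(0,1)$ such that, for all $t\ge0$ and all $k$:
\begin{itemize}
\item $\mathcal H_1$: $A_{ij}(t)=0$ for $i\in\V_k$ and $j\notin\V_k$;
\item $\mathcal H_2$: some $j\in\V_k$, which may depend on $t$, has $[\Phi(t+L,t)]_{ij}\ge\eta$ for all $i\in\V_k$;
\item $\mathcal H_3$: $\sum_{j\notin\F}[\Phi(t+L,t)]_{ij}\ge\eta$ for all $i\in\F$.
\end{itemize}
\end{definition}

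Let $\osc_k(v)=\max_{i,j\in\V_k}|v_i-v_j|$. By $\mathcal H_1$ and $\mathcal H_2$ we have the classical contraction \cite{Hajnal,Seneta}
\begin{equation}\label{conV}
\osc_k(\Phi(t+L,t)v)\le(1-\eta)\osc_k(v).
\end{equation}
If $v$ is supported in $\F$, then so is $A(t)v$, and $\mathcal H_3$ gives
\begin{equation}\label{conF}
\|\Phi(t+L,t)v\|\le(1-\eta)\|v\|.
\end{equation}

For comparison, the graph hypotheses of \cite[Theorem 4]{HLC13} are:
\begin{itemize}
\item $\mathcal A$: for each $p,q$, either there is never a link from $\C_q$ to $\C_p$, or every agent of $\C_p$ has a link from $\C_q$ at every time;
\item $\mathcal B$: all diagonal entries and all nonzero entries of all $A(t)$ are at least some $\gamma\in(0,1)$;
\item $\mathcal S$: for some $L_0$, in the union graph of any $L_0$ consecutive times, each cluster has a root, that is, a vertex with paths to all its agents.
\end{itemize}
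Under $\mathcal A$, the links between clusters form a fixed digraph $\mathcal Q$ on $\{1,\dots,K\}$. Let $\mathcal R_1,\dots,\mathcal R_m$ be its strong components that receive no outside link.

\begin{lemma}\label{graph}
Conditions $\mathcal A$, $\mathcal B$ and $\mathcal S$ imply $\mathcal H$ with $\V_k=\bigcup_{p\in\mathcal R_k}\C_p$. Also, if $\mathcal B$ holds and the union graph of any $L_0$ consecutive times has a spanning tree, then $\mathcal H$ holds with the single group $\V_1=\V$.
\end{lemma}

Put $h_k(t)=\Phi(t,0)\one_{\V_k}$. Under $\mathcal H$, this vector equals $1$ on $\V_k$ and $0$ on the other leading groups.

\begin{lemma}\label{decomp}
Under $\mathcal H$ there are probability vectors $w_k(s)$ supported in $\V_k$, with $w_k(s)^\top=w_k(s+1)^\top A(s)$, and constants $M>0$, $\lambda\in(0,1)$ such that
\[
\Big\|\Phi(t,s)-\sum_{k=1}^mh_k(t)w_k(s)^\top\Big\|\le M\lambda^{t-s},\qquad t\ge s\ge0.
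\]
\end{lemma}

Both lemmas follow from standard arguments, which are given in the Appendix. The $w_k$ are absolute probability sequences in Kolmogorov's sense; see \cite{Seneta}. We define the vector $\pi(t)\in\R^K$ of \emph{cluster weights} by
\[
\pi(t)=P^\top\sum_{k=1}^mw_k(t).
\]
For $\C_p\subset\V_k$, the number $\pi_p(t)$ is the weight of $\C_p$ in the consensus value that $\V_k$ reaches without inputs when started at time $t$. For $\C_p\subset\F$ it is zero.

\section{Cluster consensus analysis of networks with time-varying inter-cluster influence}

Assumption $\mathcal H$ is in force throughout this section.

\subsection{Boundedness}

For a solution of (\ref{model}), let $c_k(t)=w_k(t)^\top x(t)$. The recursion for $w_k$ gives
\begin{equation}\label{ck}
c_k(t)=c_k(0)+\sum_{p:\,\C_p\subset\V_k}\alpha_p\sum_{s=0}^{t-1}u(s)\pi_p(s+1).
\end{equation}
Applying Lemma \ref{decomp} to each term of $x(t)=\Phi(t,0)x(0)+\sum_{s<t}\Phi(t,s+1)P\alpha u(s)$, we obtain
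\begin{equation}\label{rep}
x(t)=\sum_kc_k(t)h_k(t)+\zeta(t),\qquad
\|\zeta(t)\|\le M\lambda^t\|x(0)\|+M\|\alpha\|\sum_{s=0}^{t-1}\lambda^{t-1-s}|u(s)|.
\end{equation}

\begin{lemma}\label{bounded}
For a given $u$, the solutions are bounded for all $(x(0),\alpha)$ if and only if
\begin{equation}\label{W}
\sup_t\Big\|\sum_{s=0}^{t-1}u(s)\pi(s+1)\Big\|<\infty.
\end{equation}
\end{lemma}

{\em Proof.} For necessity, take $\alpha=e_p$ in (\ref{ck}) and use $|c_k(t)|\le\|x(t)\|$. Conversely, the weights of the clusters in $\V_1$ add up to one, so (\ref{W}) implies that $U$, and hence $u$, is bounded. Then $c_k$ and $\zeta$ are bounded by (\ref{ck}) and (\ref{rep}). \eop

\subsection{Intra-cluster synchronization}

\begin{lemma}\label{sync}
If $\varepsilon(t)\to0$, every bounded solution intra-cluster synchronizes.
\end{lemma}

{\em Proof.} Telescoping (\ref{defect}) gives $\|\Phi(t,s)P-PB(t-1)\cdots B(s)\|\le K\sum_{r=s}^{t-1}\varepsilon(r)$. Since $\Delta_\C$ vanishes on the range of $P$,
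\begin{equation}\label{tele}
\Delta_\C(\Phi(t,s)Pa)\le2K\|a\|\sum_{r=s}^{t-1}\varepsilon(r),\qquad a\in\R^K.
\end{equation}
Let $\|x(t)\|\le C$ for all $t$, so that $\|\alpha u(t)\|\le2C$. Fix $N$, and put $s=t-N$ and $z=\sum_kc_k(s)\one_{\V_k}$. Then $z$ lies in the range of $P$, $\|z\|\le C$, and $w_k(s)^\top(x(s)-z)=0$ for all $k$. Write
\[
x(t)=\Phi(t,s)(x(s)-z)+\Phi(t,s)z+\sum_{r=s}^{t-1}\Phi(t,r+1)P\alpha u(r).
\]
The first term has norm at most $2CM\lambda^N$ by Lemma \ref{decomp}. By (\ref{tele}), the cluster Hajnal diameters of the other $N+1$ terms tend to zero as $t\to\infty$. Hence $\limsup_t\Delta_\C(x(t))\le4CM\lambda^N$ for every $N$. \eop

Periodic signals already suffice to detect a defect that does not vanish.

\begin{lemma}\label{necess}
Suppose that all solutions are bounded and intra-cluster synchronize, for all $T\ge3$, $u\in\PT$ and $\alpha$. Then $\varepsilon(t)\to0$.
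\end{lemma}

{\em Proof.} The $h_k$ are solutions with $\alpha=0$, so $\Delta_\C(h_k(t))\to0$. Fix $q$, $T\ge3$ and a residue $\theta$ modulo $T$. Take $x(0)=0$ and $\alpha=e_q$. Let $u(s)$ be $1$ for $s\equiv\theta$, be $-1$ for $s\equiv\theta+2$, and be $0$ otherwise.

For $t\equiv\theta$ we have $u(s)=0$ when $t-T+2<s<t$. So (\ref{rep}) gives $\|\zeta(t)\|\le M\lambda^{T-3}/(1-\lambda)$. Moreover,
\[
x(t+2)=\sum_kc_k(t)h_k(t+2)+\Phi(t+2,t)\zeta(t)+A(t+1)\one_{\C_q}.
\]
Since the $c_k$ are bounded and $\Delta_\C(x(t+2))\to0$,
\[
\limsup_{t\to\infty,\ t\equiv\theta}\Delta_\C\big(A(t+1)\one_{\C_q}\big)\le\frac{2M\lambda^{T-3}}{1-\lambda}.
\]
Take the maximum over $q$ and $\theta$, and let $T\to\infty$. \eop

\subsection{Inter-cluster separation}

The next lemma bounds the signal by the gap that it produces. It assumes neither boundedness nor any form of common influence. Put
\[
\kappa=\frac{\eta}{2^LL}.
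\]

\begin{lemma}\label{sep}
For each pair $p\ne q$ there is $\alpha^{pq}\in\R^K$ with $\|\alpha^{pq}\|=1$ such that, for every signal $u$, the solution with $x(0)=0$ and $\alpha=\alpha^{pq}$ satisfies
\[
D:=\limsup_{t\to\infty}\max_{i\in\C_p,\,j\in\C_q}|x_i(t)-x_j(t)|\ge\kappa\bar u.
\]
\end{lemma}

{\em Proof.} We may assume $D<\infty$. We use the elementary fact that $f\ge0$ and $f(t+L)\le(1-a)f(t)+b+o(1)$, with $0<a<1$, imply $\limsup f\le b/a$. Up to exchanging $p$ and $q$, there are three cases.

{\em Case 1: $\C_p\subset\V_k$ and $\C_q\subset\V_l$ with $k\ne l$.} Choose $P\alpha^{pq}=\one_{\V_k}$. Then $x(t)$ equals $U(t)$ on $\V_k$ and $0$ on $\V_l$. Hence $\bar u\le2D\le D/\kappa$.

{\em Case 2: both clusters lie in the same $\V_k$, or both lie in $\F$.} Choose $\alpha^{pq}=e_p-e_q$. Denote the rows of $A(t)$ by $A_i(t)$, and define $\tilde A(t)$ and $\xi(t)$ by
\begin{align*}
\tilde A_i(t)&=\tfrac12\big(A_i(t)+A_{i_q}(t)\big),&\xi_i(t)&=\tfrac12\big(x_i(t+1)-x_{i_q}(t+1)\big),&&i\in\C_p,\\
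\tilde A_i(t)&=\tfrac12\big(A_i(t)+A_{i_p}(t)\big),&\xi_i(t)&=\tfrac12\big(x_i(t+1)-x_{i_p}(t+1)\big),&&i\in\C_q,
\end{align*}
with $\tilde A_i(t)=A_i(t)$ and $\xi_i(t)=0$ for all other $i$. The opposite inputs cancel in each average, so
\begin{equation}\label{merged}
x(t+1)=\tilde A(t)x(t)+\xi(t),
\end{equation}
and $\limsup\|\xi(t)\|\le D/2$. The matrices $\tilde A(t)$ are stochastic and satisfy $\mathcal H_1$, and $\tilde A(t)\ge A(t)/2$ entrywise. They therefore satisfy $\mathcal H$ with $\eta$ replaced by $2^{-L}\eta$.

Suppose both clusters lie in $\V_k$. Iterating (\ref{merged}) and applying (\ref{conV}) to $\tilde A$ gives
\[
\osc_k(x(t+L))\le(1-2^{-L}\eta)\osc_k(x(t))+LD+o(1).
\]
Thus $\limsup\osc_k(x(t))\le D/\kappa$. The identity
\[
2u(t)=x_{i_p}(t+1)-x_{i_q}(t+1)-\big(A_{i_p}(t)-A_{i_q}(t)\big)x(t)
\]
now yields $2\bar u\le D+D/\kappa\le2D/\kappa$.

Suppose both clusters lie in $\F$. Then $x(t)$ is supported in $\F$, and (\ref{conF}) for $\tilde A$ gives
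\[
\|x(t+L)\|\le(1-2^{-L}\eta)\|x(t)\|+LD/2+o(1).
\]
Thus $\limsup\|x(t)\|\le D/(2\kappa)$. As $|u(t)|\le\|x(t+1)\|+\|x(t)\|$, we get $\bar u\le D/\kappa$.

{\em Case 3: $\C_p\subset\V_k$ and $\C_q\subset\F$.} Choose $\alpha^{pq}=e_q$. Again $x(t)$ is supported in $\F$, so it vanishes on $\C_p$. Let $\tilde A(t)$ be $A(t)$ with the rows in $\C_q$ set to zero, and let $\xi(t)$ equal $x(t+1)$ on $\C_q$ and zero elsewhere. Then (\ref{merged}) holds with $\limsup\|\xi(t)\|\le D$. Since $0\le\tilde A(t)\le A(t)$, inequality (\ref{conF}) holds for $\tilde A$ as well. Hence $\limsup\|x(t)\|\le LD/\eta$, and $\bar u\le2LD/\eta\le D/\kappa$. \eop

\begin{remark}
Lemma \ref{sep} expresses stability of the zero dynamics of a suitably chosen input-output channel. For static consensus networks, zero dynamics were studied in \cite{Briegel,Pasqualetti}. The estimates for (\ref{merged}) are of the kind used in robust consensus \cite{Shi}.
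\end{remark}

We first characterize cluster consensus under a single signal.

\begin{theorem}\label{single}
Suppose that $\mathcal H$ holds, $\varepsilon(t)\to0$ and $\bar u>0$. Then (\ref{model}) reaches cluster consensus generically under $u$ if and only if (\ref{W}) holds.

In that case all solutions are bounded and intra-cluster synchronize. Moreover, for every $x(0)$ and every pair $p<q$ there is an affine hyperplane $N_{pq}\subset\R^K$ such that, for all $\alpha$,
\begin{equation}\label{gap}
\limsup_{t\to\infty}|x_i(t)-x_j(t)|\ge\kappa\,\bar u\,\operatorname{dist}(\alpha,N_{pq}),\qquad i\in\C_p,\ j\in\C_q,
\end{equation}
where the distance is taken in the maximum norm.
\end{theorem}

{\em Proof.} The pairs $(x(0),\alpha)$ with a bounded solution form a linear subspace. If it has full measure, it is the whole space, and Lemma \ref{bounded} gives (\ref{W}).

Assume (\ref{W}). By Lemmas \ref{bounded} and \ref{sync}, all solutions are bounded and intra-cluster synchronize. The left side of (\ref{gap}) is then a finite seminorm $g(x(0),\alpha)$, independent of the choice of $i\in\C_p$ and $j\in\C_q$. By the Hahn--Banach theorem and Lemma \ref{sep}, there is a linear functional $\ell$ with
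\[
|\ell|\le g,\qquad \ell(0,\alpha^{pq})=g(0,\alpha^{pq})\ge\kappa\bar u>0.
\]
Let $N_{pq}=\{\alpha:\ell(x(0),\alpha)=0\}$. Moving $\alpha$ along the unit vector $\alpha^{pq}$ shows that $\operatorname{dist}(\alpha,N_{pq})\le|\ell(x(0),\alpha)|/(\kappa\bar u)$, which proves (\ref{gap}). Separation can fail only on the kernels of the $K(K-1)/2$ nonzero functionals $\ell$, and their union is a null set. \eop

If some leading group contains two clusters, the condition $\bar u>0$ is necessary too. Indeed, $u(t)\to0$ gives $\zeta(t)\to0$ in (\ref{rep}), and these clusters merge. We now state the main result.

\begin{theorem}\label{main}
Suppose that $\mathcal H$ holds.
\begin{enumerate}
\item System (\ref{model}) reaches cluster consensus generically under every admissible signal if and only if
\begin{equation}\label{crit}
\varepsilon(t)\to0\qquad\text{and}\qquad\sum_{t=0}^\infty\|\pi(t+1)-\pi(t)\|<\infty.
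\end{equation}
\item It does so under every periodic admissible signal if and only if $\varepsilon(t)\to0$ and $\sup_t\|\sum_{s<t}\omega^s\pi(s)\|<\infty$ for each root of unity $\omega\ne1$.
\end{enumerate}
\end{theorem}

{\em Proof.} For a fixed $u$, the pairs $(x(0),\alpha)$ whose solution is bounded and synchronizes form a subspace. Under generic cluster consensus it is the whole space. By Lemma \ref{necess}, $\varepsilon(t)\to0$ is therefore necessary in both parts. By Theorem \ref{single}, it remains to decide when (\ref{W}) holds for all signals in each class.

The periodic admissible signals are the nonzero elements of the spaces $\PT$. Condition (\ref{W}) is linear in $u$, and $\PT$ is spanned by the real and imaginary parts of $\omega^t$ with $\omega^T=1$, $\omega\ne1$. This proves part 2.

For part 1, summation by parts gives
\begin{equation}\label{abel}
\sum_{s=0}^{t-1}u(s)\pi(s+1)=U(t)\pi(t)+\sum_{s=1}^{t-1}U(s)\big(\pi(s)-\pi(s+1)\big).
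\end{equation}
So bounded variation implies (\ref{W}) for every admissible $u$. Suppose instead that some $\pi_p$ has infinite variation. Put $U(0)=0$. For $s\ge1$, put $U(s)=1$ if $\pi_p(s)\ge\pi_p(s+1)$ and $U(s)=-1$ otherwise. A bounded, eventually monotone sequence has finite variation, so $U$ changes sign infinitely often. Hence $u(s)=U(s+1)-U(s)$ is admissible, while the $p$th component of (\ref{abel}) tends to infinity. \eop

\begin{remark}
If the $A(t)$ are doubly stochastic and satisfy $\mathcal H$, then $w_k(t)$ is uniform on $\V_k$ and $\pi$ is constant. Criterion (\ref{crit}) reduces to $\varepsilon(t)\to0$. No rate of decay is needed, and $B(t)$ need not converge.
\end{remark}

In the setting of \cite{HLC13}, the criterion can be read off the individual matrices.

\begin{corollary}\label{perron}
Suppose that $\mathcal A$, $\mathcal B$ and $\mathcal S$ hold and that the inter-cluster influence is common. Let $\sigma_k(t)$ be the stationary probability row vector of the irreducible block $B_k(t)$ of $B(t)$ indexed by $\mathcal R_k$. Then (\ref{model}) reaches cluster consensus generically under every admissible signal if and only if
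\[
\sum_{t=0}^\infty\|\sigma_k(t+1)-\sigma_k(t)\|_1<\infty,\qquad k=1,\dots,m.
\]
This holds in particular for every static $B$. For static $B$ and $u\in\PT$, each solution approaches a $T$-periodic trajectory.
\end{corollary}

{\em Proof.} Fix $k$, drop it from the notation, and regard the restriction of $\pi$ to $\mathcal R_k$ as a row vector. By Lemma \ref{graph} and Theorem \ref{main}, we must show that $\pi$ has bounded variation exactly when $\sigma$ does. Common influence gives $\pi(t)=\pi(t+1)B(t)$. The zero-sum rows $z(t)=\pi(t+1)-\sigma(t)$ therefore satisfy
\begin{align}
\pi(t)-\pi(t+1)&=z(t)(B(t)-E),\label{z1}\\
z(t-1)&=z(t)B(t)+\sigma(t)-\sigma(t-1).\label{z2}
\end{align}
The blocks share one irreducible pattern with positive diagonal. So any product of $K$ of them has all entries at least $\rho=\gamma^K$, and contracts zero-sum rows by the factor $1-\rho$ in $\|\cdot\|_1$. Consequently
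\[
\rho\|z(t)\|_1\le\|z(t)(E-B(t)^K)\|_1\le K\|z(t)(E-B(t))\|_1\le2K\|z(t)\|_1.
\]
By (\ref{z1}), $\pi$ has bounded variation exactly when $\sum_t\|z(t)\|_1<\infty$. By (\ref{z2}), this implies that $\sigma$ has bounded variation. Conversely, iterating (\ref{z2}) gives
\[
\|z(t-1)\|_1\le\sum_{r\ge0}(1-\rho)^{\lfloor r/K\rfloor}\|\sigma(t+r)-\sigma(t+r-1)\|_1,
\]
which is summable in $t$ when $\sigma$ has bounded variation.

Now let the full matrix $B$ be static. Its diagonal is positive, so $B^t$ converges exponentially to a limit $B^\infty$ \cite[Lemma 2]{HLC13}. Then $h_k(t)=PB^t\one_{\mathcal R_k}$ converges, and by Lemma \ref{decomp} so does $\Phi(t,0)x(0)$. Extend $u\in\PT$ periodically to negative times. The forced response is
\[
P\sum_{s<t}B^{t-1-s}\alpha u(s)=PB^\infty\alpha U(t)+P\sum_{r\ge0}(B^r-B^\infty)\alpha u(t-1-r)+o(1),
\]
and both leading terms are $T$-periodic. \eop

Thus Corollary \ref{perron} contains the cluster consensus statements of \cite[Theorems 2 and 4]{HLC13}, with no exceptional matrices $B$ and no exceptional nonzero signals.

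\section{Cluster consensus from every initial state}

The hyperplanes in Theorem \ref{single} depend on $x(0)$. We now ask when one input, chosen in advance, works for all initial states. We also consider the stronger notion used in \cite{HLC15}: a synchronizing solution \emph{separates simultaneously} if
\[
\limsup_{t\to\infty}\min_{p\ne q}|x_{i_p}(t)-x_{i_q}(t)|>0.
\]

\begin{theorem}\label{allx}
Let $T\ge2$. Suppose that $\mathcal H$ holds, $\varepsilon(t)\to0$, and (\ref{W}) holds for all $u\in\PT$. (The last two conditions follow from (\ref{crit}).)
\begin{enumerate}
\item If $T\ge\min\{m+1,K-1\}$, there is an open set of full measure of pairs $(\alpha,u)\in\R^K\times\PT$ for which (\ref{model}) reaches cluster consensus from every $x(0)$.
\item If $T\ge K$, the same holds with simultaneous separation.
\end{enumerate}
\end{theorem}

{\em Proof.} Let $X$ be the space of $T$-periodic $\R^K$-valued sequences with zero sum over a period, and consider
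\[
x(t+1)=A(t)x(t)+PI(t),\qquad I\in X.
\]
The products $\alpha u$ span $X$. By linearity and Lemmas \ref{bounded} and \ref{sync}, all these solutions are bounded and synchronize. A nonzero linear functional on $X$ gives a nonzero bilinear form in $(\alpha,u)$, whose zero set is closed and null. So it suffices to show that the inputs which fail for some $x(0)$ lie in finitely many proper subspaces of $X$.

Put $y(t)=[x_{i_1}(t),\dots,x_{i_K}(t)]^\top$. Synchronization gives
\begin{equation}\label{quot}
y(t+1)=B(t)y(t)+I(t)+o(1).
\end{equation}
The linear maps $Y_t:(x(0),I)\mapsto y(t)$ form a bounded sequence. Choose multiples $t_\nu\to\infty$ of $T$ such that $Y_{t_\nu+\theta}\to Y^{(\theta)}$ and $B(t_\nu+\theta)\to B^{(\theta)}$ for $\theta=0,\dots,T-1$.

{\em Part 1.} Fix $p\ne q$ and put $\delta=y_p-y_q$. The inputs for which some $x(0)$ gives $\delta(t)\to0$ form a subspace. Suppose that it is all of $X$. Write $\delta=\delta_0+\delta_I$ for the free and forced parts. By Lemma \ref{decomp},
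\[
\delta_0(t)=\sum_{k=1}^mc_k(0)\phi_k(t)+o(1),\qquad\phi_k(t)=[h_k(t)]_{i_p}-[h_k(t)]_{i_q}.
\]
Taking $x(0)=\one$ shows that $\sum_k\phi_k(t)\to0$. So, modulo sequences tending to zero, the free parts span a space of dimension at most $m-1$. By our supposition this space contains every forced part. By Lemma \ref{sep}, the linear map $u\mapsto\delta_{\alpha^{pq}u}$ from $\PT$ into it is injective. Hence $T\le m$.

The hypothesis now leaves only $K-1\le T\le m$. If both clusters lie in the same leading group, then $\delta_0(t)\to0$, contradicting that injectivity. If they lie in different leading groups, then $\delta_0(t)$ converges. But applying a nonzero $u\in\PT$ to the whole group of $\C_p$ gives $\delta_I=U$, which does not converge. This is again a contradiction.

We may thus assume $\C_q\subset\F$. Then $m=T=K-1$, each leading group is a single cluster, and $\F=\C_q$. Take $I=e_qu$ with $u\in\PT$, and an initial state with $\delta(t)\to0$. The leading groups receive no input, so $y(t)$ converges to a vector $v$ with $v_q=v_p$. The $q$th row of (\ref{quot}) along $t_\nu+\theta$ gives
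\[
u(\theta)=\sum_{r\ne p,q}b^{(\theta)}_{qr}(v_p-v_r),\qquad\theta=0,\dots,T-1.
\]
Hence the span of the $K-2=T-1$ vectors $(b^{(\theta)}_{qr})_\theta\in\R^T$ contains the zero-sum subspace of $\R^T$. By dimension the two are equal. These vectors are then nonnegative with zero sum, so they all vanish. This is impossible since $T\ge2$.

{\em Part 2.} If simultaneous separation fails for $(x(0),I)$, then each $Y^{(\theta)}(x(0),I)$ has two equal components. So there are vectors $d_0,\dots,d_{K-1}$, each of the form $e_p-e_q$ with $p\ne q$, such that
\begin{equation}\label{ties}
d_\theta^\top Y^{(\theta)}(x(0),I)=0,\qquad\theta=0,\dots,K-1.
\end{equation}
Fix one of the finitely many such lists. The inputs for which (\ref{ties}) has a solution $x(0)$ form a subspace. Suppose that it is all of $X$. Then $x(0)$ can be chosen as a linear function of $I$; we do so and write $y^{(\theta)}=Y^{(\theta)}(x(0),I)$. By (\ref{quot}),
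\[
y^{(\theta+1)}=B^{(\theta)}y^{(\theta)}+I(\theta),\qquad\theta=0,\dots,K-2.
\]
For $a=(a_0,\dots,a_{K-2})\in\R^{K-1}$, put $I(\theta)=a_\theta d_{\theta+1}$ for $\theta\le K-2$. Put $I(T-1)=-\sum_\theta a_\theta d_{\theta+1}$, and let $I$ vanish at the other residues. This defines an element of $X$ because $T\ge K$.

The vector $y^{(0)}$ depends linearly on $a$ and lies in $\ker d_0^\top$. The quotient $\ker d_0^\top/\R\one$ has dimension $K-2$, so some $a\ne0$ gives $y^{(0)}\in\R\one$. Let $\theta$ be the first index with $a_\theta\ne0$. The limit matrices are stochastic, so $y^{(\theta+1)}=y^{(0)}+a_\theta d_{\theta+1}$. Then $d_{\theta+1}^\top y^{(\theta+1)}=2a_\theta\ne0$, contradicting (\ref{ties}). \eop

\begin{remark}
The proof of part 2 uses only boundedness and synchronization of the solutions. It applies to every sequence of stochastic matrices that has these two properties for all $x(0)$, $\alpha$ and $u\in\PT$, whether or not $\mathcal H$ holds.
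\end{remark}

\section{Examples}

The examples are computed exactly. All clusters are single agents, so common influence and $\mathcal S$ hold trivially. Condition $\mathcal B$ holds too. We say that $i$ \emph{averages with} $j$ at time $t$ if $A_{ii}(t)=A_{ij}(t)=1/2$. An agent whose row is not specified has $A_{ii}(t)=1$.

\medskip\noindent{\bf A. Drift under a zero-sum signal}

Let $n=2$. Let both rows of $A(t)$ be $[3/4,1/4]$ for odd $t$ and $[1/4,3/4]$ for even $t$. Then $\pi(t)^\top$ is this common row. For $u(t)=(-1)^t$, (\ref{ck}) gives $c_1(2k)=c_1(0)+k(\alpha_1-\alpha_2)/2$. Every solution with $\alpha_1\ne\alpha_2$ is unbounded. So the word ``static'' cannot simply be deleted from \cite[Theorem 4]{HLC13}.

\medskip\noindent{\bf B. Loss of separation without fixed leading groups}

Let $n=3$ and $A(0)=\one\one^\top/3$. Agent 3 averages with agent 1 at time 1 and with agent 2 at time 2. Take $u(0)=8$, $u(1)=-12$ and $u(2)=4$. If $c$ is the mean of $x(0)$, then
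\[
x(3)=[c,\ c,\ c+2(\alpha_1-\alpha_2)]^\top.
\]
From time 3 on, let $u$ run through blocks $k=1,2,\dots$, where block $k$ is the value $1$ followed by $k$ copies of $-1/k$. Agent 2 averages with agent 3 at the first step of each block, and with agent 1 at all other steps.

At the start of each block, $x_1$ and $x_3$ are back at their values at time 3. So $\delta=x_1-x_2$ is halved at the first step of block $k$, and obeys $\delta(t+1)=\delta(t)/2-(\alpha_1-\alpha_2)/k$ at the other steps. The signal is admissible and all solutions are bounded, yet $\delta(t)\to0$ for every $x(0)$ and $\alpha$. Thus generic separation does need a connectivity assumption beyond $\mathcal B$ and $\mathcal S$.

\medskip\noindent{\bf C. Optimality of the bounds on the period}

Fix $T\ge2$. In the three networks below each leading group is a single agent, so $\pi$ is constant and (\ref{crit}) holds. For \emph{every} $(\alpha,u)\in\R^K\times\PT$ we exhibit an initial state that violates the relevant conclusion of Theorem \ref{allx}. Adding isolated agents gives all larger values of $K$ or $m$.

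{\em 1) Simultaneous separation can fail when $K=T+1$.} Take $A(t)=E$, $x_K(0)=0$ and $x_r(0)=(\alpha_K-\alpha_r)U(r)$ for $r=1,\dots,T$. Then $x_r(t)=x_K(t)$ whenever $t\equiv r\pmod T$, so two clusters coincide at every time.

{\em 2) Separation can fail when $K=T+2$.} Let $p=T+1$ and $q=T+2$. Only agent $q$ listens to others. For $r=1,\dots,T$, let $A_{qr}(t)$ be $2/(T+2)$ if $t\equiv r\pmod T$ and $1/(T+2)$ otherwise. Let $A_{qq}(t)=1/(T+2)$. Then $\mathcal A$ holds, and hence so does $\mathcal H$. Take $x_p(0)=x_q(0)=0$. By induction, $x_q(t)=x_p(t)$ for all $t$ provided that
\[
\sum_{r=1}^TA_{qr}(\theta)\big(x_r(0)+(\alpha_r-\alpha_p)U(\theta)\big)=(\alpha_p-\alpha_q)u(\theta),\qquad\theta=1,\dots,T.
\]
These equations in $x_1(0),\dots,x_T(0)$ have the invertible matrix $(E+\one\one^\top)/(T+2)$, so they can be solved.

{\em 3) Separation can fail when $m=T$.} Take leaders $1,\dots,T$, indexed modulo $T$, with initial states $v_r$. Add agents $f_r,g_r$ for $r=1,\dots,T$, and two agents $p,q$. For $k\ge0$ and $r=1,\dots,T$:
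\begin{itemize}
\item at time $kT$, agent $g_r$ averages with leader $r$ if $k$ is even, and with leader $r+1$ if $k$ is odd;
\item at time $kT+r$, agent $f_r$ averages with $g_r$;
\item at time $kT+r$, agents $p,q$ average with $f_r,g_r$ respectively if $k$ is even, and with $g_r,f_r$ respectively if $k$ is odd.
\end{itemize}
Every agent is reached from a leader within any $3T$ steps, so $\mathcal H$ holds. Fix $r$, and put
\[
z_k=x_{g_r}(kT+r)-\alpha_{g_r}U(r),\qquad s_k=x_{f_r}(kT+r)-x_{g_r}(kT+r).
\]
The inputs sum to zero over each period. Hence $z_k=(z_{k-1}+v_r)/2$ for even $k\ge2$, $z_k=(z_{k-1}+v_{r+1})/2$ for odd $k$, and $s_{k+1}=s_k/2+z_k-z_{k+1}$. It follows that
\[
(-1)^k(z_k-z_{k+1})\to\tfrac13(v_r-v_{r+1}),\qquad(-1)^ks_k\to-\tfrac29(v_r-v_{r+1}).
\]
For $\delta=x_p-x_q$ and $t=kT+r$, we obtain
\[
\delta(t+1)=\tfrac12\delta(t)-\tfrac19(v_r-v_{r+1})+(\alpha_p-\alpha_q)u(r)+o(1).
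\]
Since $u$ has zero sum, we can choose $v$ with $v_r-v_{r+1}=9(\alpha_p-\alpha_q)u(r)$ for all $r$. Then $\delta(t)\to0$.

\section{Conclusions}

For networks with fixed leading groups, generic cluster consensus under all admissible signals is equivalent to two conditions: asymptotically common influence and bounded variation of the cluster weights. Inter-cluster separation then follows with no spectral or rank assumption. For generic periodic inputs, it holds from every initial state once the period reaches $m+1$ or $K-1$, and each of these bounds is optimal on its own. We have not determined the exact threshold for every pair $(m,K)$, nor treated networks whose mixing is not uniform in time.

\section*{Appendix}

{\bf Proof of Lemma \ref{graph}:} Assume $\mathcal A$, $\mathcal B$ and $\mathcal S$. Condition $\mathcal H_1$ holds by the choice of $\mathcal R_k$. Fix $p\in\mathcal R_k$ and a window of length $L_0$. In the union graph of this window, a root of $\C_p$ lies in $\V_k$, because no link enters $\V_k$. By $\mathcal A$, a path of $\mathcal Q$ from $p$ to $q$ can be lifted backwards from any agent of $\C_q$. So every agent of $\V_k$ is reachable from $\C_p$, and the root of $\C_p$ is a root of $\V_k$.

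We now use a standard counting argument; compare \cite{Cao}. Put $L=n^2L_0$ and $\eta=\gamma^L$. Among the $n^2$ consecutive windows that make up $[t,t+L)$, some $j$ is a root of $\V_k$ in at least $n$. By the self-links, the set $\{i\in\V_k:[\Phi(\tau,t)]_{ij}>0\}$ never shrinks as $\tau$ increases. It gains an element in each of those $n$ windows unless it already equals $\V_k$. Positive entries of $\Phi(t+L,t)$ are at least $\eta$, so $\mathcal H_2$ follows. Applied to $\V$, this paragraph also proves the second statement of the lemma.

Every vertex of $\mathcal Q$ is reachable from some $\mathcal R_k$ in fewer than $K\le L$ steps. By $\mathcal A$, such a path lifts backwards from any agent of its last cluster, with one link per time step. Padding with self-links gives $\mathcal H_3$. \eop

{\bf Proof of Lemma \ref{decomp}:} Fix $s$ and $v$. On $\V_k$, the minimum of $\Phi(t,s)v$ is nondecreasing in $t$ and the maximum is nonincreasing. By (\ref{conV}) they have a common limit. This limit is linear and monotone in $v$, depends only on the entries in $\V_k$, and equals $1$ for $v=\one$. It is therefore $w_k(s)^\top v$ for a probability vector $w_k(s)$ supported in $\V_k$. The recursion follows from $\Phi(t,s)=\Phi(t,s+1)A(s)$.

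For $t\ge s$, let $z(t)=\Phi(t,s)v-\sum_kh_k(t)w_k(s)^\top v$. Then $z(t+1)=A(t)z(t)$. Since $h_k\ge0$ and $\sum_kh_k\le\one$, we have $\|z(t)\|\le2\|v\|$. For $i\notin\F$, (\ref{conV}) gives $|z_i(t)|\le2(1-\eta)^{\lfloor(t-s)/L\rfloor}\|v\|$.

Put $\tau=\lfloor(s+t)/2\rfloor$ and split $z(\tau)$ into its parts outside and inside $\F$. Applying $\Phi(t,\tau)$ to both, and using (\ref{conF}) for the second, we get
\[
\|z(t)\|\le2\|v\|\Big[(1-\eta)^{\lfloor(\tau-s)/L\rfloor}+(1-\eta)^{\lfloor(t-\tau)/L\rfloor}\Big].
\]
This is the required bound with $\lambda=(1-\eta)^{1/(2L)}$. \eop

\end{document}
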